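# Group Structure Breaks the Quadratic Sample-size Barrier in High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are only assumed bounded, existing guarantees for convex penalized quantile regression need a sample size quadratic in the number $r$ of active variables. We show that group structure lowers this requirement by a polynomial factor. If the signal occupies $s$ groups of size $d$, a polynomial-time estimator succeeds with about $s^2d^{1+\varepsilon}$ observations. It allows heteroscedastic errors without moments and needs no initial estimator. The sparse-group Lasso, however tuned, can fail until the sample size is of order $s^2d^2$. A low-degree lower bound identifies $\min(r^2,s^2d,p)$ as the computational threshold of the sparse-group model in dimension $p$. For errors independent of the covariates, a second algorithm handles arbitrarily overlapping groups. Up to logarithms, it attains the rate $\sqrt{r/n}$ once $n$ exceeds $(\sum_G\sqrt{|G|})^2$, the sum running over any groups that cover the support. With the best choice of groups, this matches the low-degree threshold for every family of supports.

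## 1 Introduction

Genes fall into pathways, and regression coefficients are often sparse both across and inside such groups. The group Lasso (Yuan and Lin, 2006) and the sparse-group Lasso (Simon et al., 2013) were designed for this situation. For least squares, the value of the group information is well understood (Cai et al., 2022; Liu et al., 2025). With $r$ active variables among $p$, about $r\log p$ observations suffice without it, and at least $r$ are needed with it. The gain is at most logarithmic.

Quantile regression (QR; Koenker and Bassett, 1978) tolerates outliers and heteroscedasticity, but its theory depends more heavily on the design. For bounded covariates, Belloni and Chernozhukov (2011) need $r^2\log p=o(n)$ for the Lasso. Kato (2011) needs $(sd)^2=o(n)$ for the group Lasso with $s$ active groups of size $d$. Nearly linear sample sizes are available for log-concave, sub-Gaussian or well-spread designs; see also d'Orsi et al. (2021). Those assumptions forbid a linear predictor from concentrating on a few observations, which bounded covariates can easily do. For instance, the sum of all main effects and interactions of $k$ independent signs is constant outside an event of probability $2^{-k}$. Chen and d'Orsi (2022) asked whether the need for spreadness is computational or statistical. They proved impossibility results for some designs and low-degree hardness of certifying spreadness.

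Recently, Lv and Wang (2026) proposed a two-stage sparse-group QR procedure for bounded covariates. Their growth condition involves $s^2d$ in place of $(sd)^2$. It comes with the assumption that an initial set of groups already captures all but a small part of the signal, and they compute that set by a group adaptive Lasso. They leave overlapping groups as an open direction. Two questions follow. Can the signal be found from scratch with about $s^2d$ observations? And how much can structural information help an efficient procedure in general?

This paper addresses both questions. Its contributions are as follows.

- We construct a penalty from the rows of the design. For each fixed $T$, the resulting convex estimator runs in polynomial time and succeeds once $n\gtrsim s^2d^{1+1/T}\log(np)$ (Theorem 1). It allows heteroscedastic errors and does not need to know $s$. The Lasso, group Lasso and sparse-group Lasso cannot do this (Proposition 3).

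- For errors independent of the covariates, we give a second algorithm that allows arbitrary overlaps and unequal group sizes. Its sample size is the square of a weighted covering number of the support, up to logarithms (Theorem 2).

- We prove a converse for every family of supports (Theorem 3). Below the squared covering number, low-degree polynomials cannot even detect a signal, however large its coefficients. For the sparse-group model the threshold is $\min(r^2,s^2d,p)$ (Corollary 2).

Quadratic computational barriers are known for sparse regression under adversarial contamination (Brennan and Bresler, 2020) and for ill-conditioned designs (Buhai et al., 2024). Wang et al. (2023) studied how path and tree sparsity affect the barrier in principal component analysis. Our hard models have identity covariance and independent, identically distributed errors. The converse concerns low-degree polynomials (Kunisky et al., 2019). It is evidence about general polynomial-time algorithms, not a proof about them; see Holmgren and Wein (2021) for the limits of such evidence.

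## 2 Methodology

### 2.1 Model Set-up and Notation

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, with $p\ge3$, from
$$
y=\alpha^*+x^{\mathrm T}\beta^*+\epsilon,\qquad \mathbb P(\epsilon\le0\mid x)=\tau .
$$
The level $\tau\in(0,1)$ is fixed, and $\rho_\tau(t)=t\{\tau-\mathbb I(t<0)\}$ is the check loss. Write $\Sigma=\mathbb E xx^{\mathrm T}$, $\mathcal A^*=\operatorname{supp}(\beta^*)$ and $\beta^*_{\min}=\min_{k\in\mathcal A^*}|\beta^*_k|$. A group is a subset of $[p]=\{1,\dots,p\}$, and $u_G$ is the restriction of $u$ to $G$. For matrices, $\|\cdot\|$ is the operator norm. We always assume the following.

**(C1)** For some $K\ge1$, we have $\mathbb Ex=0$ and $\|x\|_\infty\le K$, and the eigenvalues of $\Sigma$ lie in $[K^{-2},K^2]$.

Constants $c,C$ depend only on $K$, $\tau$ and the constant $f_l$ introduced below. The numbered constants in the algorithms depend only on $K$. We regard linear, second-order cone and semidefinite programs of polynomial size as solvable in polynomial time. An algorithm returns zero if one of its programs is infeasible. All proofs are in the Supplementary Material.

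### 2.2 Row-dictionary QR for Non-overlapping Groups

Let $G_1,\dots,G_J$ be a partition into groups of size at most $d$. In Sections 2.2 and 2.3, the constant $1$ is appended to $x$ as one more active group, so the intercept is part of $\beta^*$. The $(j,k)$ block of a matrix $M$ is denoted by $M_{jk}$.

The check loss grows only linearly. A direction $u$ is therefore hard to see when $\mathbb E|x^{\mathrm T}u|$ is much smaller than $\|u\|_2$, and standard penalties shrink such a signal away. Our starting point is the identity
$$
u=\mathbb E\{(\Sigma^{-1}x)(x^{\mathrm T}u)\}. \tag{1}
$$
It expresses $u$ as a combination of transformed design rows with total weight $\mathbb E|x^{\mathrm T}u|$. A penalty that makes these rows cheap thus charges little for exactly the troublesome directions. Algorithm 1 uses an empirical version of (1) and enlarges the dictionary to absorb its error.

**Algorithm 1** (row-dictionary QR). *Input:* the data, the partition and an integer $T\ge1$.

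Let $n=2m$, and let $X_1$ contain the first $m$ rows of the design. Put
$$
L=T\log(np),\quad \mu=C_1\sqrt{dL/n},\quad \gamma=d^{-1/(2T)}/\mu,\quad \lambda=C_2\sqrt{L/n}.
$$

1. Find $Z\in[-K,K]^{m\times p}$, with rows $z_i$, and a symmetric matrix $F$ such that, with $M=I-Z^{\mathrm T}X_1/m$,
$$
Z^{\mathrm T}Z/m\preceq K^2I+F,\qquad \max_{j,k}\|F_{jk}\|\le\mu,\qquad \max_{j,k}\|M_{jk}\|\le\mu .
$$
2. Let $\mathcal D_j^0$ consist of the coordinate vectors of $G_j$ and the vectors $z_{i,G_j}/(K\sqrt d)$, $i\le m$. Define
$$
\mathcal D_j^{t+1}=\{\gamma M_{jk}a:\ k\le J,\ a\in\mathcal D_k^t\},\qquad \mathcal D_j=\bigcup_{t<T}\mathcal D_j^t .
$$
3. Regard the elements of $\mathcal D=\bigcup_j\mathcal D_j$ as vectors in $\mathbb R^p$, and compute
$$
\hat\theta\in\arg\min_\theta\ \frac1n\sum_{i=1}^n\rho_\tau\Big(y_i-\sum_{a\in\mathcal D}\theta_a\,x_i^{\mathrm T}a\Big)+\lambda\|\theta\|_1 .
$$

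*Output:* $\hat\beta=\sum_a\hat\theta_aa$.

Step 1 is a semidefinite program, by the Schur complement. Step 3 is a linear program with $|\mathcal D|\le T(m+d)J^T$ features. The running time is $(np)^{O(T)}$.

Step 3 is equivalent to QR with the penalty $\lambda N(\beta)$, where
$$
N(u)=\sum_jN_j(u_{G_j}),\qquad N_j(v)=\min\Big\{\|\theta\|_1:\ v=\sum_{a\in\mathcal D_j}\theta_aa\Big\}.
$$
For a set $\mathcal S$ of groups, let $N_{\mathcal S}(u)=\sum_{j\in\mathcal S}N_j(u_{G_j})$. Also define
$$
H(t)=\min(t^2,|t|),\qquad \mathcal H_1(u)=\frac1m\sum_{i\le m}H(x_i^{\mathrm T}u),\qquad \mathcal H(u)=\mathbb EH(x^{\mathrm T}u).
$$
The following deterministic inequality takes the place of a spreadness assumption.

**Proposition 1.** *Suppose that Step 1 is feasible and $|\mathcal S|\le s\le\gamma/4$. Then, for every $u$,*
$$
N_{\mathcal S}(u)\le2K\sqrt{sd\,\mathcal H_1(u)}+Ks\sqrt d\,\mathcal H_1(u)+\tfrac14N(u).
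$$

**Remark 1.** The coefficient $s\sqrt d$ of the linear term determines the sample size. For the group Lasso norm, the corresponding coefficient is $sd$. The penalty $N$ is an atomic norm in the sense of Chandrasekaran et al. (2012), and Step 1 is a block version of the approximate inverses used for debiasing by Javanmard and Montanari (2014). The new ingredient is the choice of atoms.

### 2.3 Theoretical results of Algorithm 1

We use two further conditions.

**(C2)** The conditional density of $\epsilon$ given $x$ is at least $f_l>0$ on $[-1,1]$.

**(C3)** $\|\Sigma^{-1}x\|_\infty\le K$.

Condition (C2) places no restriction on the tails or the symmetry of the errors, and their law may vary with $x$. Condition (C3) is familiar from van de Geer et al. (2014). After enlarging $K$, it follows from (C1) whenever the rows of $\Sigma^{-1}$ have bounded $\ell_1$ norms, as for autoregressive correlation. Lv and Wang (2026) instead impose sparse eigenvalue and incoherence conditions, together with their condition on the initial set.

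**Theorem 1.** *Let Conditions (C1)–(C3) hold, and let $\beta^*$ have at most $s$ active groups. Suppose that*
$$
n\ge Cs^2d^{1+1/T}L,\qquad L=T\log(np).
$$
*Then, with probability at least $1-2e^{-L}$, the output of Algorithm 1 satisfies*
$$
\mathcal H(\hat\beta-\beta^*)\le C\,\frac{sdL}{n},\qquad \|\hat\beta-\beta^*\|_\infty\le e_n:=C\sqrt{\frac{sdL}{n}} .
$$
*If $\beta^*_{\min}>2e_n$, thresholding $\hat\beta$ at $e_n$ recovers the active variables, and hence the active groups, exactly.*

**Remark 2.** When the error density is also bounded above, $\mathcal H$ is comparable to the excess out-of-sample check loss. Theorem 1 then gives the prediction rate of a known $sd$-dimensional model, up to a logarithm. It needs no bound on $\|\beta^*\|$. Taking $T=\lceil\log(ed)\rceil$ gives $n\ge Cs^2d\log(ed)\log(np)$ in quasi-polynomial time.

### 2.4 Multiscale Gradients for Overlapping Groups

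Now let $\mathcal G$ be any collection of groups. The singletons are always added to it, and $J$ denotes the resulting number of groups. Define the *covering weight* of $A\subseteq[p]$ by
$$
\omega_{\mathcal G}(A)=\min\Big\{\sum_{G\in\mathcal S}\sqrt{|G|}:\ \mathcal S\subseteq\mathcal G,\ A\subseteq\bigcup_{G\in\mathcal S}G\Big\}.
$$
We have $\sqrt{|A|}\le\omega_{\mathcal G}(A)\le|A|$. For a partition, the weight is $\sum_j\min(|A\cap G_j|,\sqrt{|G_j|})$, which reflects both levels of sparsity.

With overlaps, the penalty no longer separates over groups. We take another route, under the location model.

**(C4)** The error $\epsilon$ is independent of $x$, and $\mathbb P(|\epsilon|\le\sigma)\ge0.9$.

Replace disjoint pairs of observations by their differences divided by $\sqrt2$. This removes the intercept and preserves $\beta^*$ and $\Sigma$. The new errors are symmetric, and their characteristic function satisfies
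$$
\varphi(t)=|\mathbb Ee^{it\epsilon/\sqrt2}|^2\ge\{0.9\cos(1/4)-0.1\}^2>\tfrac12\quad\text{for }|t|\le1/(4\sigma).
$$

At a trial value $\beta$, put $u=\beta^*-\beta$ and $w=x^{\mathrm T}u$. For the residual $e=y-x^{\mathrm T}\beta$, the variable $\sin(te)/\{t\varphi(t)\}$ has conditional mean $\sin(tw)/t$. A small $t$ makes it nearly unbiased for $w$, at the price of noise of order $1/t$. However, the means at $t$ and $2t$ differ by only $O(t\|u\|_2^2)$ in $L_1$. The corresponding increment of the gradient therefore lies in a small multiple of the convex hull of the rows. When we project onto this hull, the factors $t$ and $1/t$ cancel.

**Algorithm 2** (multiscale thresholded gradient method). *Input:* the differenced data, $\mathcal G$, $\sigma$, an integer $r\ge\max(1,|\mathcal A^*|)$ and a number $R\ge\max(\sigma,\|\beta^*\|_2)$.

Put $L=\log(nJR/\sigma)$, $\kappa=K^{-4}$ and $k_{\max}=\lceil8L/\kappa\rceil$. Split the data into $k_{\max}$ batches of size $m=\lfloor n/(2k_{\max})\rfloor$. Set $\beta^0=0$ and
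$$
\delta=\sqrt{L/m},\quad \bar r=\lceil(1+64\kappa^{-2})r\rceil,\quad \varrho_k=\max\{(1-\kappa/8)^kR,\ C_3\sigma\delta\sqrt r\}.
$$
For $k=0,\dots,k_{\max}-1$, take a new batch, write $\varrho=\varrho_k$ and $e_i=y_i-x_i^{\mathrm T}\beta^k$, and do the following.

1. Let $t_l=2^{-l}/(4\sigma+\varrho)$ and $l_*=\max\{l:t_l\varrho\ge\delta\}$. For $0\le l\le l_*$, compute
$$
\hat\varphi_l=\max\Big\{\frac12,\frac1m\sum_i\cos(t_le_i)\Big\},\qquad h_l=\frac1{mt_l\hat\varphi_l}\sum_ix_i\sin(t_le_i).
$$
2. For every $G\in\mathcal G\cup\{\operatorname{supp}\beta^k\}$ with $|G|\le\delta^{-2}$, compute
$$
\hat b^G=\sum_{l=1}^{l_*}\Pi_{l,G}(h_{l,G}-h_{l-1,G}),
$$
where $\Pi_{l,G}$ is the Euclidean projection onto $C_4t_l\varrho^2\operatorname{conv}\{\pm x_{i,G}:i\le m\}$.
3. Let $\hat g$ minimize $\|g\|_2$ over all $(g,b)\in\mathbb R^p\times\mathbb R^p$ such that, for all these $G$,
$$
\|g-h_0-b\|_\infty\le C_5\delta(\sigma+\varrho),\qquad \|b_G-\hat b^G\|_2^2\le C_5L^2\varrho^2\delta\sqrt{|G|}.
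$$
4. Obtain $\beta^{k+1}$ by keeping the $\bar r$ entries of $\beta^k+K^{-2}\hat g$ that are largest in absolute value.

*Output:* $\hat\beta=\beta^{k_{\max}}$.

The running time is polynomial in $n$, $J$ and $\log(R/\sigma)$. The outer loop follows robust gradient descent (Prasad et al., 2020) with relaxed hard thresholding (Jain et al., 2014). The gradient estimate in Steps 1–3 is the new part.

**Proposition 2.** *Let Conditions (C1) and (C4) hold. Fix an iteration, and put $u=\beta^*-\beta^k$, $U=\mathcal A^*\cup\operatorname{supp}\beta^k$ and $\omega=\omega_{\mathcal G}(\mathcal A^*)$. Suppose that $\varrho\ge\max(\|u\|_2,8\sigma\delta)$ and $\delta(\omega+\sqrt{2\bar r})\le1/2$. Then, with conditional probability at least $1-e^{-2L}$, we have $\|\hat g\|_2\le\|\Sigma u\|_2$ and*
$$
\|(\hat g-\Sigma u)_U\|_2\le CL\varrho\sqrt{\delta(\omega+\sqrt{\bar r})}+C(\sigma+\varrho)\delta\sqrt{\bar r}.
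$$

### 2.5 Theoretical results of Algorithm 2

**Theorem 2.** *Let Conditions (C1) and (C4) hold, and suppose that*
$$
n\ge C\{\omega_{\mathcal G}(\mathcal A^*)^2+r\}L^6,\qquad L=\log(nJR/\sigma).
$$
*Then, with probability at least $1-e^{-L}$, the output of Algorithm 2 satisfies*
$$
\|\hat\beta-\beta^*\|_2\le e_n':=C\sigma L\sqrt{r/n}.
$$
*If $\beta^*_{\min}>2e_n'$, thresholding $\hat\beta$ at $e_n'$ recovers $\mathcal A^*$ exactly.*

**Remark 3.** Suppose the support lies in $s$ groups of size at most $d$, and take $r\le sd$. Then $n\ge Cs^2dL^6$ suffices, however the groups overlap. Inactive variables inside the active groups do not enter the error bound. The algorithm does not need to know the cover, and Condition (C3) is not used.

## 3 Optimality of the sample size

Call a model *elementary* if $x\in\{-1,1\}^p$ has mean zero and covariance $I$, and (C2) and (C4) hold with $f_l$ and $\sigma$ depending only on $\tau$. Elementary models satisfy the conditions of both theorems. We first show that the standard penalties cannot replace Algorithm 1.

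**Proposition 3.** *Consider $J\ge2s$ disjoint groups of size $d$, with $r=sd$ even, and let $C\le n\le c\min(r^2,p)$. For every $b\ge1$, there is an elementary model in which $\beta^*$ equals $b$ on $s$ groups and zero elsewhere, and in which the following holds with probability at least $0.9$. Simultaneously for all $\lambda_1,\lambda_2\ge0$, every minimizer of*
$$
\frac1n\sum_i\rho_\tau(y_i-\alpha-x_i^{\mathrm T}\beta)+\lambda_1\|\beta\|_1+\lambda_2\sqrt d\sum_j\|\beta_{G_j}\|_2
$$
*satisfies $\|\hat\beta-\beta^*\|_\infty>b/4$.*

Next, let $\mathcal F$ be any family of subsets of $[p]$, and suppose it is known that $\mathcal A^*$ lies inside a member of $\mathcal F$. The best covering weight obtainable with $Q$ groups, besides the singletons, is
$$
\omega_Q(\mathcal F)=\min_{|\mathcal G|\le Q}\ \max_{A\in\mathcal F}\ \omega_{\mathcal G}(A).
$$
A statistic has *degree at most $D$* if it is a polynomial of total degree at most $D$ in the covariate entries. Its coefficients may be arbitrary functions of $y_1,\dots,y_n$. In the low-degree framework, such statistics stand in for computations of size $(np)^{O(D)}$.

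**Theorem 3.** *Let $\mathcal F$ be any family, $D\ge1$ an integer, $Q=p^{D+3}$ and $\ell=\log Q$. Suppose that*
$$
1\le n\le c\,\omega_Q(\mathcal F)^2/\ell^{10}.
$$
*For every $b>0$, there are two laws for the sample with the following properties.*

- *$\mathbb P_0$ is an elementary model with $\beta^*=0$.*
- *$\mathbb P_1$ is a mixture of elementary models with the same error law and $\beta^*=b1_B$, where $B$ is a nonempty subset of a member of $\mathcal F$.*
- *Every $f\in L^2(\mathbb P_0)$ of degree at most $D$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le\ell^{-1}\sqrt{\operatorname{Var}_0f}$.*

**Remark 4.** The obstruction is computational. The proof shows that exhaustive search recovers $B$ in these models from $C\omega_Q(\mathcal F)\log p$ observations.

Since $r=\max_{A\in\mathcal F}|A|$ is at most $\omega_Q(\mathcal F)^2$, Theorems 2 and 3 combine as follows.

**Corollary 1** (any sparsity structure). *Let $\mathcal F,D,Q,\ell$ be as in Theorem 3, let $\log(nR/\sigma)=O(\ell)$, and consider the models satisfying (C1) and (C4).*

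1. *If $n\ge C\omega_Q(\mathcal F)^2\ell^6$, Algorithm 2 with an optimal collection of groups has error at most $C\sigma\ell\sqrt{r/n}$ with probability at least $1-1/(np)$. It runs in time $p^{O(D)}$.*
2. *If $n\le c\,\omega_Q(\mathcal F)^2/\ell^{10}$, statistics of degree $D$ cannot detect the signal, in the sense of Theorem 3.*

In this sense, overlapping groups capture all the computational value of any prior knowledge about the support. The optimal collection depends only on $\mathcal F$ and $Q$ and is treated as given. We do not claim that it can be computed efficiently for every $\mathcal F$. For the sparse-group model, a nearly optimal collection is explicit.

**Corollary 2** (sparse-group model). *Partition $[p]$ into $J$ groups of size $d$. Let $\mathcal F$ consist of the sets with at most $r$ elements that meet at most $s$ groups, where $s\le J$ and $s\le r\le sd$. Put*
$$
n_*=\min(r^2,\ s^2d,\ p).
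$$

1. *Under (C1)–(C3), if $n\ge Cn_*^{1+1/T}T\log(np)$, Algorithm 1 with a suitable partition has sup-norm error at most $C\sqrt{n_*T\log(np)/n}$ with probability at least $1-2/(np)$.*
2. *Under (C1) and (C4), Theorem 2 applies with a suitable collection of groups once $n\ge Cn_*L^6$.*
3. *The conclusion of Theorem 3 holds whenever $n\le c\,n_*/(D\log p)^{12}$.*

For example, let $s=d$, $r=d^2$ and $p\ge d^4$. There are $d^2$ unknown nonzero coefficients, the computational threshold is $d^3$, and the sparse-group Lasso needs order $d^4$ observations.

## 4 Concluding Remarks

In least squares, group information saves at most a logarithmic factor. In quantile regression with bounded covariates, it can save efficient procedures a factor nearly as large as the group size. The quantity $s^2d$ in the local theory of Lv and Wang (2026) turns out to be the threshold for finding the signal from scratch, and reaching it requires a penalty other than the usual ones.

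Three questions remain. For errors that depend on the covariates, our upper bound covers disjoint groups only, uses (C3), and loses the factor $d^{1/T}$; removing these restrictions is open. A reduction from a standard average-case problem would strengthen Theorem 3. Finally, we have not optimized the logarithmic factors or the minimum signal conditions, nor studied the algorithms numerically.

## Supplementary Material

Besides the Hoeffding and Chernoff bounds, we use four standard results.

- **Bernstein's inequality** (Tropp, 2012). Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le B$. Let $V$ bound both $\|\sum\mathbb EY_iY_i^{\mathrm T}\|$ and $\|\sum\mathbb EY_i^{\mathrm T}Y_i\|$. Then $\|\sum Y_i\|\le C(\sqrt{Vt}+Bt)$ with probability at least $1-(d_1+d_2)e^{-t}$.
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $(x_i,\phi_i)$ be independent, with each $\phi_i$ being 1-Lipschitz and $\phi_i(0)=0$. For $q\ge1$, the $L^q$ norm of $\sup_{u\in\mathcal U}|\sum_i\{\phi_i(x_i^{\mathrm T}u)-\mathbb E\phi_i(x_i^{\mathrm T}u)\}|$ is at most four times that of $\sup_{u\in\mathcal U}|\sum_i\xi_ix_i^{\mathrm T}u|$, where the $\xi_i$ are independent random signs.
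- **Set cover** (Chvátal, 1979). On a ground set of at most $p$ elements, the minimum weight of a cover is at most $1+\log p$ times the value of its linear relaxation.
- **Sign matrices** (Vershynin, 2012, Theorem 5.39). If $n\le cN$, an $N\times n$ matrix of independent signs has smallest singular value at least $\sqrt N/2$ with probability at least $1-2e^{-cN}$.

### S1 Proof of Proposition 1

The elements of $\mathcal D_j^0$ have Euclidean norm at most one, so those of $\mathcal D_j^t$ have norm at most $(\gamma\mu)^t=d^{-t/(2T)}$. Because the coordinate vectors are atoms, $N_j(v)\le\|v\|_1\le\sqrt d\|v\|_2$. In particular, $N_j\le1$ on $\mathcal D_j^T$. Hence $N_j(\gamma M_{jk}a)\le1$ for every $a\in\mathcal D_k$. It follows that $N_j(M_{jk}v)\le N_k(v)/\gamma$ for all $v$, and therefore
$$
N_{\mathcal S}(Mu)\le sN(u)/\gamma\le N(u)/4 .
$$

Write $X_1u=w'+w''$, where $w'$ keeps the entries of absolute value at most one. By the definition of $M$,
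$$
u=Z^{\mathrm T}w'/m+Z^{\mathrm T}w''/m+Mu .
$$
Let $Z_{\mathcal S}$ contain the columns in the groups of $\mathcal S$. Step 1 gives $\|Z_{\mathcal S}\|^2/m\le K^2+s\mu\le4K^2$. Thus
$$
N_{\mathcal S}(Z^{\mathrm T}w'/m)\le\sqrt{sd}\,\|Z_{\mathcal S}^{\mathrm T}w'\|_2/m\le2K\sqrt{sd\,\mathcal H_1(u)} .
$$
Finally, $N_j(z_{i,G_j})\le K\sqrt d$, so
$$
N_{\mathcal S}(Z^{\mathrm T}w''/m)\le Ks\sqrt d\,\|w''\|_1/m\le Ks\sqrt d\,\mathcal H_1(u).
$$
Adding the three bounds proves the claim. ∎

### S2 Proof of Theorem 1

*Feasibility.* Let $a$ and $b$ each be a block of $x$ or of $\Sigma^{-1}x$. Then $\|ab^{\mathrm T}\|\le K^2d$ and $\|\mathbb E(\|b\|_2^2aa^{\mathrm T})\|\le K^4d$. Put $Z^\circ=X_1\Sigma^{-1}$. By Bernstein's inequality and $dL\le n$, with probability at least $1-e^{-L}$ all blocks of
$$
X_1^{\mathrm T}X_1/m-\Sigma,\qquad Z^{\circ\mathrm T}X_1/m-I,\qquad Z^{\circ\mathrm T}Z^\circ/m-\Sigma^{-1}
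$$
have norm at most $\mu$. Step 1 is then feasible, with $Z=Z^\circ$ and $F$ equal to the third matrix. The sample size condition gives $\gamma\ge4s$, and so $\mu\le1/4$. From now on we condition on such an $X_1$, which fixes the dictionary.

*The loss.* Let
$$
\Delta(u)=\frac1n\sum_i\{\rho_\tau(\epsilon_i-x_i^{\mathrm T}u)-\rho_\tau(\epsilon_i)\},\qquad \bar{\mathcal H}=\mathcal H_1+\mathcal H .
$$
Condition (C2) gives
$$
\mathbb E\{\rho_\tau(\epsilon-t)-\rho_\tau(\epsilon)\mid x\}=\int_0^t\{\mathbb P(\epsilon\le v\mid x)-\tau\}\,dv\ge f_lH(t)/2 .
$$
Hence $\mathbb E\Delta(u)\ge f_l\bar{\mathcal H}(u)/4$.

For an atom $a$, the variables $\xi_ix_i^{\mathrm T}a$ are independent, centered and bounded by $K\sqrt d$. Their variances sum to at most $(K^2+1)n$. There are at most $e^{3L}$ atoms. By Bernstein's inequality and a union bound, the moment norm of order $L$ of $\max_a|n^{-1}\sum_i\xi_ix_i^{\mathrm T}a|$ is at most $C\sqrt{L/n}$, with $C$ depending only on $K$.

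The unit ball of $N$ is $\operatorname{conv}(\pm\mathcal D)$. Set $\eta=512K^2\lambda sd/f_l$. For $C_2$ large enough, contraction and Markov's inequality give, with probability at least $1-e^{-L}$,
$$
\sup_{N(u)\le\eta}|\Delta(u)-\mathbb E\Delta(u)|\le\lambda\eta/8. \tag{2}
$$

*Localization.* We use the convexity argument of van de Geer (2008). Let $\hat u=\hat\beta-\beta^*$, and let $u=t\hat u$, where $t\in(0,1]$ is the largest value with $N(u)\le\eta$. Optimality and convexity give
$$
\Delta(u)+\lambda\{N(\beta^*+u)-N(\beta^*)\}\le0 .
$$
If $\mathcal S$ is the set of active groups, the term in braces is at least $N(u)-2N_{\mathcal S}(u)$. Proposition 1 and (2) now yield
$$
\frac{f_l}4\bar{\mathcal H}(u)+\frac\lambda2N(u)\le\frac{\lambda\eta}8+4K\lambda\sqrt{sd\,\bar{\mathcal H}(u)}+2K\lambda s\sqrt d\,\bar{\mathcal H}(u).
$$
By the sample size condition, the last term is at most $f_l\bar{\mathcal H}(u)/16$. The middle term is at most $f_l\bar{\mathcal H}(u)/16+\lambda\eta/8$. Therefore
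$$
\frac{f_l}8\bar{\mathcal H}(u)+\frac\lambda2N(u)\le\frac{\lambda\eta}4 .
$$
This forces $N(u)\le\eta/2$. Hence $u=\hat u$, and $\mathcal H(\hat u)\le2\lambda\eta/f_l\le CsdL/n$.

Finally, (1) and (C3) give
$$
\|\hat u\|_\infty\le K\,\mathbb E_x|x^{\mathrm T}\hat u|\le K\{\mathcal H(\hat u)^{1/2}+\mathcal H(\hat u)\}\le C\sqrt{sdL/n}.
$$
The statement about thresholding follows. ∎

### S3 Proof of Proposition 2

Condition on the earlier batches. Since $\varrho\ge8\sigma\delta$ and $\delta\le1/2$, we have $t_0\varrho\ge\delta$. Hence $0\le l_*\le L$ and $t_{l_*}\varrho<2\delta$, and $\delta\le t_l\varrho\le1$ for $0\le l\le l_*$. The union bounds below involve $e^{O(L)}$ events. Their constants can therefore be chosen to give total failure probability at most $e^{-2L}$.

*The design.* Put $w_i=x_i^{\mathrm T}u$. Then $\mathbb Ew_i^2\le K^2\varrho^2$ and $|w_i|\le2K\varrho\sqrt{|U|}\le K\varrho/\delta$. Bernstein's inequality gives, for all $i$ and all groups used in Step 2,
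$$
\frac1m\sum_iw_i^2\le C\varrho^2,\qquad
\Big\|\frac1m\sum_ix_iw_i-\Sigma u\Big\|_\infty\le C\delta\varrho,\qquad
\frac1m\sum_{i'}\langle x_{i,G},x_{i',G}\rangle^2\le C|G| . \tag{3}
$$
For the third bound, condition on $x_i$. The terms with $i'\ne i$ have mean at most $C|G|$, all terms are at most $C|G|^2$, and $|G|\delta^2\le1$.

*The errors.* Given the design, $\sin(te_i)$ and $\cos(te_i)$ have means $\varphi(t)\sin(tw_i)$ and $\varphi(t)\cos(tw_i)$. Define
$$
\nu_l=\frac1m\sum_ix_i\{\sin(t_le_i)-\varphi(t_l)\sin(t_lw_i)\}.
$$
Hoeffding's inequality and (3) give
$$
\|\nu_l\|_\infty\le C\delta,\qquad
\max_i|\langle x_{i,G},\nu_{l,G}\rangle|\le C\delta\sqrt{|G|},\qquad
|\hat\varphi_l-\varphi(t_l)|\le C(\delta+t_l^2\varrho^2)\le Ct_l\varrho . \tag{4}
$$

*The scales.* Let $W_{l,i}=\varphi(t_l)\sin(t_lw_i)/(t_l\hat\varphi_l)$, so that
$$
h_l=\frac1m\sum_ix_iW_{l,i}+\frac{\nu_l}{t_l\hat\varphi_l}.
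$$
From (4) and $|\sin z-z|\le z^2$, we get $|W_{l,i}-w_i|\le Ct_l\varrho|w_i|+t_lw_i^2$. Hence
$$
\frac1m\sum_i|W_{l,i}-w_i|\le Ct_l\varrho^2. \tag{5}
$$
Put $b_l=m^{-1}\sum_ix_i(W_{l,i}-W_{l-1,i})$. By (5), if $C_4$ is large enough, $b_{l,G}$ lies in the set onto which $\Pi_{l,G}$ projects.

If $b$ lies in a symmetric compact convex set $\mathcal K$, and $\hat b$ is the projection of $b+\nu$ onto $\mathcal K$, then
$$
\|\hat b-b\|_2^2\le\langle\nu,\hat b-b\rangle\le2\max_{a\in\mathcal K}\langle\nu,a\rangle .
$$
Together with (4), this gives
$$
\|\Pi_{l,G}(h_{l,G}-h_{l-1,G})-b_{l,G}\|_2^2\le Ct_l\varrho^2\cdot\frac{\delta\sqrt{|G|}}{t_l}=C\varrho^2\delta\sqrt{|G|}.
$$
So $b^\circ=\sum_{l=1}^{l_*}b_l$ satisfies $\|b^\circ_G-\hat b^G\|_2^2\le CL^2\varrho^2\delta\sqrt{|G|}$. The sum telescopes:
$$
h_0+b^\circ=\frac1m\sum_ix_iW_{l_*,i}+\frac{\nu_0}{t_0\hat\varphi_0}.
$$
By (3)–(5) and $t_{l_*}\varrho<2\delta$, this vector is within $C\delta(\sigma+\varrho)$ of $\Sigma u$ in sup norm.

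*Conclusion.* For $C_5$ large enough, $(\Sigma u,b^\circ)$ is feasible in Step 3. Hence $\|\hat g\|_2\le\|\Sigma u\|_2$. Let $(\hat g,b)$ be the solution. An optimal cover of $\mathcal A^*$, together with $\operatorname{supp}\beta^k$, covers $U$ by groups of size at most $\delta^{-2}$. Summing the constraints over these groups gives
$$
\|(b-b^\circ)_U\|_2^2\le4C_5L^2\varrho^2\delta(\omega+\sqrt{\bar r}).
$$
Moreover, $\|(\hat g-\Sigma u)-(b-b^\circ)\|_\infty\le2C_5\delta(\sigma+\varrho)$ and $|U|\le2\bar r$. The result follows. ∎

### S4 Proof of Theorem 2

We show by induction that $\|\beta^k-\beta^*\|_2\le\varrho_k$. This holds for $k=0$. Suppose it holds for $k$, and put $u=\beta^*-\beta^k$.

Since $\delta^2\le CL^2/n$, the sample size condition makes $L^2\delta(\omega+\sqrt{\bar r})$ smaller than any prescribed constant. The constant in Proposition 2 does not depend on $C_3$. For $C_3\ge8$ large enough, that proposition therefore gives $\|(\hat g-\Sigma u)_U\|_2\le\kappa\varrho_k/4$.

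Let $v=\beta^k+K^{-2}\hat g$. The vector $u$ is supported on $U$, and $\|\hat g\|_2^2\le\|\Sigma u\|_2^2\le K^2u^{\mathrm T}\Sigma u$. Hence
$$
\|v-\beta^*\|_2^2\le\|u\|_2^2-K^{-2}u^{\mathrm T}\Sigma u+\kappa\varrho_k^2/2\le(1-\kappa/2)\varrho_k^2 .
$$
Let $I$ be the set of entries kept in Step 4. If $I\neq[p]$, then $|I\setminus\mathcal A^*|\ge\bar r-r$, and so
$$
\|v_{\mathcal A^*\setminus I}\|_2^2\le\frac r{\bar r-r}\|v_{I\setminus\mathcal A^*}\|_2^2\le\frac{\kappa^2}{64}\|v-\beta^*\|_2^2 .
$$
The same bound is trivial if $I=[p]$. Since $\beta^{k+1}-\beta^*=(v-\beta^*)_{I\cup\mathcal A^*}-v_{\mathcal A^*\setminus I}$,
$$
\|\beta^{k+1}-\beta^*\|_2\le(1+\kappa/8)(1-\kappa/4)\varrho_k\le(1-\kappa/8)\varrho_k\le\varrho_{k+1}.
$$
The total failure probability is at most $k_{\max}e^{-2L}\le e^{-L}$. Finally, $(1-\kappa/8)^{k_{\max}}R\le\sigma/n$, so $\varrho_{k_{\max}}=C_3\sigma\delta\sqrt r\le C\sigma L\sqrt{r/n}$. ∎

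### S5 The hard models and the proof of Proposition 3

*Designs.* Let $B\subseteq[p]$ have even size $k$, and let $v$ be even with $\sqrt k\le v\le k$. Put $\pi=k/v^2$. Draw $\xi\in\{-1,0,1\}$ with $\mathbb P(\xi=1)=\mathbb P(\xi=-1)=\pi/2$. Given $\xi$, draw $x$ uniformly from
$$
\Big\{x\in\{-1,1\}^p:\ \sum_{j\in B}x_j=v\xi\Big\}.
$$
Call this law $P_{B,v}$. It is symmetric, and the coordinates outside $B$ are independent signs. The coordinates in $B$ are exchangeable and satisfy $\mathbb E(\sum_{j\in B}x_j)^2=k$, so they are uncorrelated. Thus $\Sigma=I$.

*Errors.* Let $q=\min(\tau,1-\tau)/40$. Let $W$ be an integer with $\mathbb P(W=j)\propto q^{|j|}$, and let $\zeta$ be an independent standard normal variable. Chen and d'Orsi (2022) also use two-sided geometric errors to mask shifts. For $\Lambda>0$, let $f_\Lambda$ be the density of $\zeta+\Lambda W-c_\Lambda$, where $c_\Lambda$ is the $\tau$-quantile of $\zeta+\Lambda W$.

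Since $\mathbb P(W\ne0)\le2q$, the number $|c_\Lambda|$ is bounded in terms of $\tau$ alone. Hence (C2) and (C4) hold uniformly in $\Lambda$. Also,
$$
f_\Lambda(y\pm\Lambda)\le f_\Lambda(y)/q. \tag{6}
$$

*Proof of Proposition 3.* Let $B$ be a union of $s$ groups. Take the design $P_{B,r}$, the coefficients $\alpha^*=0$ and $\beta^*=b1_B$, and the error density $f_{bp}$. Then $\mathbb E|x^{\mathrm T}\beta^*|=b$. With probability at least $0.9$, the following three statements hold.

- (a) $n^{-1}\sum_i|x_i^{\mathrm T}\beta^*|\le50b$.
- (b) Each of the events $\{W=1,|\zeta|\le1\}$ and $\{W=-1,|\zeta|\le1\}$ occurs for at least $c'n$ observations, where $c'>0$ depends only on $\tau$.
- (c) $\|X_{B^c}^{\mathrm T}\psi\|_2\ge\frac12\sqrt{p-r}\,\|\psi\|_2$ for all $\psi\in\mathbb R^n$, where $X_{B^c}$ contains the columns of the design $X$ outside $B$.

Suppose that some minimizer has $\|\hat\beta-\beta^*\|_\infty\le b/4$, and put $\lambda=\lambda_1+\lambda_2$. By optimality, $g=X^{\mathrm T}\psi/n$ is a subgradient of the penalty for some $\psi\in[-1,1]^n$. Moreover, $|\psi_i|\ge\min(\tau,1-\tau)$ whenever the $i$th residual is nonzero.

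On every group, $\|g_G\|_2\le\lambda\sqrt d$ and $\langle g_G,\hat\beta_G\rangle\ge\lambda\|\hat\beta_G\|_1$. On an active group, it follows that $\langle g_G,\beta^*_G\rangle\ge3\lambda db/4-\lambda db/4$. By (a), $\lambda rb/2\le\langle g,\beta^*\rangle\le50b$, so $\lambda\le100/r$.

On the other hand, $|x_i^{\mathrm T}(\hat\beta-\beta^*)|\le bp/4$. A residual can therefore vanish only if $|\epsilon_i-\hat\alpha|\le bp/4$. This excludes one of the two classes in (b), so $\|\psi\|_2\ge c''\sqrt n$. By (c),
$$
\lambda\sqrt{p-r}\ge\|g_{B^c}\|_2\ge\frac{c''}{2}\sqrt{(p-r)/n}.
$$
The two bounds on $\lambda$ are incompatible when $n\le cr^2$ with $c$ small enough. ∎

### S6 Proof of Theorem 3

Write $\omega=\omega_Q(\mathcal F)$, and let $k$ be the largest even integer not exceeding $\omega/(2\ell)$. The hypothesis implies $\omega\ge\ell^5/\sqrt c$. Hence $k\ge\omega/(4\ell)$, and $k/\ell^4$ is as large as we need when $c$ is small. Note that $\ell\ge1+\log p$ and $\ell\ge D$. Let $\mathcal B$ be the family of $k$-element subsets of members of $\mathcal F$.

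**Lemma S1.** *There is a distribution on $\mathcal B$ such that independent draws $B,B'$ satisfy*
$$
M_t:=\mathbb E|B\cap B'|^t\le(72\ell^3)^t\qquad\text{for }t=0,1,\dots,D.
$$

*Proof.* Say that $G$ *catches* $B$ if $|B\cap G|>6\ell\sqrt{|G|}$.

*Step 1: no $Q$ sets catch every member of $\mathcal B$.* Fix a collection $\mathcal G$ of at most $Q$ sets. Some $A\in\mathcal F$ has $\omega_{\mathcal G}(A)\ge\omega$. By Chvátal's bound and linear programming duality, there are weights $\nu_j\ge0$, $j\in A$, such that
$$
\sum_{j\in A}\nu_j\ge\omega/\ell\ge2k,\qquad \sum_{j\in A\cap G}\nu_j\le\sqrt{|G|}\quad(G\in\mathcal G).
$$
The singletons force $\nu_j\le1$. Keep each $j\in A$ independently with probability $\nu_j$. By Chebyshev's inequality, at least $k$ elements are kept with probability at least $1/2$. By the Chernoff bound, each $G\in\mathcal G$ catches the kept set with probability at most $2^{-6\ell}\le Q^{-4}$. So some $k$-element subset of $A$ is caught by no member of $\mathcal G$.

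*Step 2: a prior that is rarely caught.* There is a distribution on $\mathcal B$ under which each $G\subseteq[p]$ catches $B$ with probability at most $p/Q$. Otherwise, the minimax theorem gives a random $G$ that catches each fixed $B\in\mathcal B$ with probability above $p/Q$. Since $2^pe^{-p}<1$, some $Q$ independent draws of $G$ would then catch every member of $\mathcal B$. This contradicts Step 1.

Fix this prior. Let $m\in[0,1]^p$ have ordered entries $m_{(1)}\ge\dots\ge m_{(p)}$. It has at most $p$ nonempty level sets $\{j:m_j>z\}$. Outside an event of probability $\varepsilon=p^2/Q$, none of them catches $B$. In that case
$$
\langle1_B,m\rangle\le6\ell\int_0^1|\{j:m_j>z\}|^{1/2}dz\le6\ell\sum_i\frac{m_{(i)}}{\sqrt i}\le a\|m\|_2,\qquad a=6\ell^{3/2}. \tag{7}
$$

*Step 3: moments.* We condition on a few elements of $B$, a device familiar from correlation rounding (Raghavendra and Tan, 2012). For a tuple $I\in[p]^t$, let $\mu_I=\mathbb P(I\subseteq B)$. When $\mu_I>0$, let $m_I=\mathbb E(1_B\mid I\subseteq B)$. Applying (7) to the fixed vector $m_I$ gives
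$$
\|m_I\|_2^2=\mathbb E(\langle1_B,m_I\rangle\mid I\subseteq B)\le a\|m_I\|_2+k\varepsilon/\mu_I .
$$
Thus $\|m_I\|_2^2\le a^2+2k\varepsilon/\mu_I$. Since $\sum_I\mu_I=k^t$ and $\sum_I\mu_I^2=M_t$,
$$
M_{t+1}=\sum_I\mu_I^2\|m_I\|_2^2\le a^2M_t+2\varepsilon k^{t+1}.
$$
For $t<D$, the last term is at most one, because $\varepsilon=p^{-D-1}$. Induction gives $M_t\le(2a^2)^t$. ∎

*The two laws.* Put $\theta=(72\ell^3)^{-1/2}$, and choose an even $v\in[\theta k/8,\theta k/4]$. Because $k/\ell^4$ is large, such a $v$ exists, and
$$
\pi=k/v^2\le64/(\theta^2k)\le1/4,\qquad 4D/k\le\theta^2 .
$$
Under both laws, $\alpha^*=0$ and the error density is $f_{bv}$. Under $\mathbb P_0$, $x$ is uniform on $\{-1,1\}^p$ and $\beta^*=0$. Under $\mathbb P_1$, we draw $B$ once from the prior of Lemma S1, and then use the design $P_{B,v}$ and $\beta^*=b1_B$. In the latter case $x^{\mathrm T}\beta^*=bv\xi$.

*One observation.* Write $\chi_I(x)=\prod_{j\in I}x_j$. For $I\subseteq B$ of size $t$, let $a_t(z)$ be the mean of $\chi_I$ under the uniform law on $\{\sum_{j\in B}x_j=z\}$. Multiplying $\chi_I$ by $\sum_{j\in B}x_j$ gives the Krawtchouk recurrence
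$$
z\,a_t(z)=t\,a_{t-1}(z)+(k-t)\,a_{t+1}(z),\qquad a_0=1,\quad a_1=z/k .
$$
For $|z|\le v$ and $1\le t<D$, it implies $|a_{t+1}|\le\frac\theta2|a_t|+\frac{\theta^2}2|a_{t-1}|$. Therefore $|a_t(\pm v)|\le\theta^t$ for $t\le D$. At $z=0$, the odd terms vanish, $|a_2(0)|=1/(k-1)$, and $|a_{t+1}(0)|\le\theta^2|a_{t-1}(0)|$. Therefore $|a_t(0)|\le2\theta^{t-2}/k$ for $1\le t\le D$.

Given $B$, the likelihood ratio of one observation with respect to $\mathbb P_0$ is $\sum_{I\subseteq B}c_{|I|}(y)\chi_I(x)$, where
$$
c_t(y)=(1-\pi)a_t(0)+\frac\pi2\sum_{\xi=\pm1}a_t(v\xi)\,\frac{f_{bv}(y-bv\xi)}{f_{bv}(y)} .
$$
By (6), $|c_t(y)-\mathbb I(t=0)|\le C\theta^{t-2}/k$ for $0\le t\le D$. Since $\mathbb E_0c_0=1$, we obtain
$$
\mathbb E_0c_t^2\le\mathbb I(t=0)+\Gamma\theta^{2t},\qquad \Gamma=\frac C{\theta^4k^2}\le\frac{C\ell^8}{\omega^2}.
$$

*The whole sample.* Let $\mathcal L$ be the orthogonal projection of $d\mathbb P_1/d\mathbb P_0$ onto the statistics of degree at most $D$. Under $\mathbb P_0$, the covariates are independent signs and are independent of the responses. Hence
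$$
\mathbb E_0\mathcal L^2=\mathbb E_{B,B'}\sum_{\substack{I_1,\dots,I_n\subseteq B\cap B'\\ \sum_i|I_i|\le D}}\ \prod_{i=1}^n\mathbb E_0c_{|I_i|}^2 .
$$
A set of size $h$ has at most $h^t/t!$ subsets of size $t$, and Lemma S1 states that $M_t\le\theta^{-2t}$. Thus
$$
\mathbb E_0\mathcal L^2\le\sum_{t_1+\dots+t_n\le D}M_{t_1+\dots+t_n}\prod_i\frac{\mathbb I(t_i=0)+\Gamma\theta^{2t_i}}{t_i!}\le(1+e\Gamma)^n\le1+\ell^{-2},
$$
provided $c$ is small enough. For $f$ of degree at most $D$,
$$
\mathbb E_1f-\mathbb E_0f=\mathbb E_0\{(\mathcal L-1)(f-\mathbb E_0f)\}.
$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Remark 4.* Under $P_{B,v}$, the sum $\sum_{j\in B}x_j$ vanishes with probability at least $3/4$. Any other $k$-element set contains an independent sign, so its sum vanishes with probability at most $1/2$. By Hoeffding's inequality and a union bound, $B$ is the set with the most vanishing row sums, with probability at least $1-1/p$, once $n\ge Ck\log p$. ∎

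### S7 Proof of Corollary 2

For part 1, apply Theorem 1 to the partition into singletons, the given partition, or the partition with a single group, according to which term attains $n_*$. For part 2, add $[p]$ to the given groups. Every member of $\mathcal F$ then has covering weight at most $\sqrt{n_*}$, and $r\le n_*$.

For part 3, it suffices by Theorem 3 to prove
$$
\omega_Q(\mathcal F)\ge\frac{\sqrt{n_*}}{4(\ell+8)}. \tag{8}
$$
Let $s'=\min(s,\lfloor\sqrt J\rfloor)$ and $k'=\min(\lfloor r/s'\rfloor,\lfloor\sqrt d\rfloor)$. Then $s'k'\ge\sqrt{n_*}/4$. Form $s'$ disjoint batches of $s'$ groups each. Inside each of these groups, form $k'$ disjoint cells of $k'$ variables each. Choose one group uniformly from each batch, and one variable uniformly from each cell of each chosen group. The resulting set $B$ belongs to $\mathcal F$ and has $s'k'$ elements.

Fix a set $G$. Removing the elements of $G$ that lie outside all cells does not change $B\cap G$, so assume there are none and that $G\ne\varnothing$. Then $g_j=|G\cap G_j|\le k'^2$ and $|G|\le(s'k')^2$. Put $z=|G|^{-1/2}\le1$, and let $Y_i=zg_j/k'$, where $j$ is the group chosen from batch $i$. We have
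$$
0\le Y_i\le z\sqrt{g_j}\le1,\qquad \sum_i\mathbb EY_i=\frac{z|G|}{s'k'}\le1 .
$$
Averaging first over the variables and then over the groups gives
$$
\mathbb Ee^{z|B\cap G|}\le\mathbb Ee^{2\sum_iY_i}\le e^{e^2-1}<e^7 .
$$
Thus $|B\cap G|>(\ell+8)\sqrt{|G|}$ has probability less than $1/Q$. For any $Q$ groups, some $B\in\mathcal F$ of size $s'k'$ therefore satisfies $|B\cap G|\le(\ell+8)\sqrt{|G|}$ for all of them, and trivially for the singletons. Every cover of this $B$ has weight at least $s'k'/(\ell+8)$, which proves (8). ∎
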